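\documentclass[10pt]{article}
\usepackage{geometry,parskip,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MR}{\mathcal{M}_R}
\newcommand{\W}{\overline{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dgm}{Dgm}
\DeclareMathOperator{\dv}{div}

\title{\Large\bf Sharp Converse Stability for Persistent Homology Rank Functions\\ in Any Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

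\begin{document}
\maketitle

\begin{abstract}
Functional data analysis compares persistence modules through the $L^p$ distance between their rank functions. Stability theorems show that close barcodes give close rank functions. To draw conclusions about barcodes from rank functions, one needs the opposite implication. We prove it for modules with $n$ parameters supported in a box. The $L^p$ distance between rank functions controls the $q$-Wasserstein distance between the barcodes along every increasing path if and only if $q\ge 2+(2n-2)/p$. The constants depend neither on the path nor on the size of the modules, and we find the optimal H\"older exponent in every case. In particular, the $L^2$ distance between biparameter rank functions controls the $3$-Wasserstein distance, and none of lower order. We also show that the $L^p$ distance controls every stable summary of the rank function, and that minimal signed barcodes, although unstable in general, are stable with a constant linear in the pointwise dimension. As an application, one $L^2$ confidence ball for a mean rank function gives simultaneous confidence sets for the expected persistence diagrams along all paths.
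\end{abstract}

\section{Introduction}

Persistent homology describes data by a family of vector spaces and linear maps indexed by one or more parameters. With one parameter, this family is summarized by a barcode. With several, it is commonly read through the barcodes of its restrictions to lines. Barcodes are interpretable, but the distances between them are defined by matchings and do not come from an inner product, which most statistical methods require.

The \emph{rank function}, which records the ranks of the linear maps, avoids this difficulty. It goes back to the size functions of \citet{frosini}, is defined for any number of parameters \citep{cz}, and can be treated as an element of $L^2$. \citet{rt} used this for principal component analysis. \citet{wang} used it for classification with one and two parameters, and proved stability of single-parameter rank functions in the unweighted $L^p$ metric. They work with $L^2$ instead of the matching distance because the latter has no Hilbert structure. They close by asking for a multiparameter theory, and whether rank functions retain more information than other functional summaries.

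The main argument for rank functions is that they determine the barcodes exactly. An estimated rank function, however, is only close to its target in $L^2$, and injectivity says nothing about what this implies for barcodes. The issue is most serious for $n\ge2$ parameters. The rank function then has $2n$ variables, while the barcode along a line is computed from its values on a two-dimensional plane. This plane has measure zero, so an $L^p$ bound appears to say nothing about it.

In this paper, we determine exactly which Wasserstein distances between barcodes are controlled by the $L^p$ distance. Our main result, Theorem~\ref{thm:main}, states that for modules $M,N$ supported in a box of side $R$ and every increasing path $\gamma$ with $\gamma_i'\ge1$,
\[
W_r\big(\Dgm(M\circ\gamma),\Dgm(N\circ\gamma)\big)^r\le C_n\,R^{2-2/p}\,\|\beta^M-\beta^N\|_p,\qquad r=2+\frac{2n-2}{p}.
\]
No bound is assumed on the number of bars, the number of generators, or the dimensions of the vector spaces. For orders below $r$ there is no estimate of any kind.

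Section~\ref{sec:prelim} gives background and reviews earlier work. Section~\ref{sec:main} states the converse stability theorems. Section~\ref{sec:inference} applies them to inference, and Section~\ref{sec:signed} treats signed barcodes. Section~\ref{sec:discussion} discusses limitations and open questions. All proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:landscapes} makes a comparison with persistence landscapes.

\section{Preliminaries: Multiparameter Persistent Homology}
\label{sec:prelim}

We write $\preceq$ for the product order on $\R^n$, $x\prec y$ if $x_i<y_i$ for all $i$, and $\one=(1,\dots,1)$. The $\ell^\infty$ and $\ell^1$ norms of a vector are $|\cdot|$ and $|\cdot|_1$, and $\omega$ is Lebesgue measure. The symbol $C_n$ denotes a constant that depends only on $n$ and may change from line to line.

\subsection{Persistence Modules and Rank Functions}

An \emph{$n$-parameter persistence module} is a functor $M$ from $(\R^n,\preceq)$ to vector spaces over a fixed field. All modules in this paper are finitely presented. We let $\MR$ be the class of those that vanish outside $[0,R)^n$. Any module gives one in $\MR$ when it is set to zero outside this box, which amounts to choosing a window of parameters.

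\begin{definition}[Rank Function]
The \emph{rank function}, or rank invariant, of $M$ is the function on $\R^{2n}$ given by $\beta^M(x,y)=\operatorname{rank}M(x\preceq y)$ if $x\preceq y$, and by $0$ otherwise.
\end{definition}

Rank functions are additive under direct sums. On $\{x\preceq y\}$ they are nondecreasing in $x$ and nonincreasing in $y$. The Frobenius rank inequality gives
\begin{equation}\label{eq:frob}
\beta^M(x',y)-\beta^M(x,y)-\beta^M(x',y')+\beta^M(x,y')\ge0\qquad\text{for }x\preceq x'\preceq y\preceq y'.
\end{equation}
For $a\prec b$, the \emph{rectangle module} $\mathbb I[a,b)$ equals the field on $\{x:a\preceq x\prec b\}$, with identity maps, and vanishes elsewhere.

\subsection{Persistence Diagrams Along Paths}

A \emph{path} is a smooth map $\gamma:\R\to\R^n$ with $\gamma_i'\ge1$ for all $i$. For $M\in\MR$, the single-parameter module $M\circ\gamma$ is a finite sum of interval modules $\mathbb I[b,d)$, all supported in one interval of length $R$. The multiset of the points $(b,d)$ is the \emph{persistence diagram} $\Dgm(M\circ\gamma)$. For $s\le t$,
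\begin{equation}\label{eq:count}
\beta^M(\gamma(s),\gamma(t))=\#\{(b,d)\in\Dgm(M\circ\gamma): b\le s,\ t<d\}.
\end{equation}

\subsection{Metrics and Stability}

\textbf{Metrics on Diagrams and Modules.} In a partial matching between two diagrams, a matched pair $z,z'$ has length $|z-z'|$ and an unmatched point $(b,d)$ has length $(d-b)/2$. For $1\le q\le\infty$, the \emph{$q$-Wasserstein distance} $W_q$ is the least $\ell^q$ norm of these lengths over all partial matchings. It is nonincreasing in $q$, and $W_\infty$ is the bottleneck distance.

\begin{definition}
For $M,N\in\MR$, let $\W_q(M,N):=\sup_\gamma W_q(\Dgm(M\circ\gamma),\Dgm(N\circ\gamma))$, where $\gamma$ ranges over all paths.
\end{definition}

For $n=1$ this is the usual Wasserstein distance. If the supremum is restricted to lines, we obtain the matching distance when $q=\infty$ \citep{cerri}. For finite $q$ we obtain the $q$-matching distance of \citet{bl}, up to a factor of at most $2$ due to the choice of norm on $\R^2$. Our upper bounds hold for all paths and our examples use a single line, so the results are sharp for these distances too.

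An \emph{$\eps$-interleaving} is a pair of natural maps $M(x)\to N(x+\eps\one)$ and $N(x)\to M(x+\eps\one)$ whose composites are structure maps. The infimum of such $\eps$ is the \emph{interleaving distance} $d_I$ \citep{lesnick}. Factoring a structure map of $M$ through $N$ shows that an $\eps$-interleaving implies
\begin{equation}\label{eq:erosion}
\beta^M(x-\eps\one,y+\eps\one)\le\beta^N(x,y)\qquad\text{for }x\preceq y,
\end{equation}
and the same with $M$ and $N$ exchanged.

\textbf{Known Bounds on Rank Functions.} \citet{st} bound a weighted $L^1$ distance between single-parameter rank functions by $W_1$. \citet{wang} bound the unweighted $L^1$ and $L^2$ distances locally by powers of $W_1$. \citet{bz} and \citet{bubenik26} prove Lipschitz bounds for the closely related persistence landscapes. All of these bound the functional distance from above.

\textbf{Known Converse Bounds.} Several embeddings of diagrams into Hilbert space have lower bounds when the number of points is bounded \citep{cco,bate}. For multiparameter modules, \citet{mmv} construct embeddings with lower bounds on a fixed finite set of lines, assuming a bounded number of bars on each line. \citet{vipondlocal} bounds $d_I$ by the matching distance in a neighborhood that depends on the module. We know of no earlier bound on a matching distance in terms of the $L^p$ distance between multiparameter rank functions.

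The closest analytic result is Rio's inequality $W_2^2\le4Z_2$ between the Wasserstein and Zolotarev distances of probability measures, proved in every dimension by \citet{bb}. The case $n=p=1$ of Theorem~\ref{thm:main} is a counterpart of it for diagrams. The case $n\ge2$ has the additional difficulty of restricting to a set of measure zero.

\section{Converse $L^p$-Stability of Rank Functions}
\label{sec:main}

In this section, we first bound Wasserstein distances along paths, and then all stable distances that depend only on the rank function.

\subsection{Converse Stability Under Wasserstein Distances}

\begin{theorem}[Converse Wasserstein Stability]\label{thm:main}
Let $n\ge1$, $1\le p<\infty$ and $r=2+(2n-2)/p$. For all $M,N\in\MR$,
\[
\W_r(M,N)^r\le C_n\,R^{2-2/p}\,\|\beta^M-\beta^N\|_p .
\]
\end{theorem}

The next theorem describes all other orders. It shows that $r$ is the exact threshold.

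\begin{theorem}[Optimal Orders and Exponents]\label{thm:sharp}
Let $n,p,r$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $r\le q\le\infty$, there is $C=C(n,q,R)$ such that, for all $M,N\in\MR$,
\[
\W_q(M,N)\le C\,\|\beta^M-\beta^N\|_p^{\alpha},\qquad
\alpha=\begin{cases}\dfrac{p\,(q-2)}{q\,(2n-2)}&\text{if }q<2n,\\[8pt] \dfrac{p}{2n}&\text{if }q\ge2n.\end{cases}
\]
For $q\ge2n$ the constant depends only on $n$.
\item[(ii)] The exponent $\alpha$ cannot be increased, even among pairs with $\|\beta^M-\beta^N\|_p\le1$.
\item[(iii)] If $1\le q<r$, there is a sequence of pairs in $\MR$ along which $\|\beta^M-\beta^N\|_p\to0$ and $\W_q(M,N)\to\infty$.
\end{enumerate}
Parts (ii) and (iii) already hold for sums of rectangle modules and the single line $\gamma(s)=s\one$.
\end{theorem}

\begin{remark}
In the two settings used by \citet{wang}, we obtain
\[
W_2\le C\,\|\beta^M-\beta^N\|_2\quad(n=1),\qquad\qquad \W_3^{\,3}\le CR\,\|\beta^M-\beta^N\|_2\quad(n=2),
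\]
with absolute constants. In particular, recovering a diagram in $W_2$ from its rank function in $L^2$ is a globally Lipschitz operation.
\end{remark}

\textbf{Idea of the Proof.} We average the rank function at scale $H$ in all $2n$ variables and then restrict it to the path. This gives a smoothed diagram that depends linearly on $\beta^M$. By \eqref{eq:frob}, its mass moves with speed at most one as $H$ grows. A fixed scale would give an error that increases with the number of bars. We therefore let the scale vary over the birth--death plane, and choose it from the gap between the two potentials in the dual of the matching problem. That gap absorbs the entire smoothing error.

\subsection{Converse Stability Under All Stable Distances}

Let $E(M,N):=\{(x,y):\beta^M(x,y)\ne\beta^N(x,y)\}$. Since ranks are integers, $\omega(E(M,N))\le\|\beta^M-\beta^N\|_p^p$. When $n\ge2$, this quantity cannot bound $d_I$, because the rank function is an incomplete invariant. The next theorem shows that incompleteness is the only obstruction.

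\begin{theorem}[Rigidity of Rank Functions]\label{thm:rigid}
Let $M,N\in\MR$ and $\eps>\omega(E(M,N))^{1/(2n)}$. There are $M',N'\in\MR$ with
\[
d_I(M,M')\le\eps,\qquad d_I(N,N')\le\eps,\qquad \beta^{M'}=\beta^{N'}.
\]
Consequently, if $d\le d_I$ is a pseudometric on $\MR$ that vanishes on pairs with equal rank functions, then
\[
d(M,N)\le2\,\|\beta^M-\beta^N\|_p^{p/(2n)}\qquad\text{for all }1\le p<\infty.
\]
\end{theorem}

The theorem applies to the matching distance \citep{landi}, for which the exponent is optimal by Theorem~\ref{thm:sharp}. It also applies to the erosion distance \citep{patel,puuska} and to the uniform distance between multiparameter landscapes \citep{vipond}. It thus answers the comparative question of \citet{wang} for all stable summaries computed from ranks: if any of them separates two modules by $\delta$, then their rank functions are at $L^2$ distance at least $(\delta/2)^n$.

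For comparison, we record an elementary bound in the forward direction.

\begin{proposition}\label{prop:forward}
For $M,N\in\MR$ and $1\le p<\infty$,
\[
\|\beta^M-\beta^N\|_p^p\le2nR^{n-1}\big(\|\dim M\|_p^p+\|\dim N\|_p^p\big)\,d_I(M,N).
\]
\end{proposition}

With Theorem~\ref{thm:main} this gives $\W_{2n}^{\,2n}\le C_nR^{n-1}(\|\dim M\|_1+\|\dim N\|_1)\,d_I$. An integral bound on the dimensions therefore suffices for Wasserstein stability along every path.

\section{Inference with Mean Rank Functions}
\label{sec:inference}

Functional methods rely on averages, and an average of rank functions is in general not the rank function of a module. Theorem~\ref{thm:main} extends to averages because its right-hand side is the first power of a norm.

We regard a diagram as a counting measure on $\{b<d\}$. For two measures on this set, $W_q^q$ is the infimum of $\int|z-z'|^q\,d\pi$ over \emph{plans}: measures $\pi$ on $\{b\le d\}^2$ whose marginals agree with the given measures off the diagonal \citep{dl}. For a random module $M\in\MR$, whose rank function and diagrams we assume measurable, let $\mu_M^\gamma:=\E\Dgm(M\circ\gamma)$ be the \emph{expected diagram} along $\gamma$.

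\begin{corollary}\label{cor:mean}
Let $M,N$ be random modules in $\MR$ with $\E\|\beta^M\|_2^2$ and $\E\|\beta^N\|_2^2$ finite. Then
\begin{equation}\label{eq:mean}
\sup_\gamma W_{n+1}(\mu_M^\gamma,\mu_N^\gamma)^{n+1}\le C_nR\,\|\E\beta^M-\E\beta^N\|_2 .
\end{equation}
In particular, let $\hat\mu_\ell^\gamma$ be the average diagram along $\gamma$ of $\ell$ independent copies of $M$, and let $v=\E\|\beta^M-\E\beta^M\|_2^2$. For $0<a<1$, with probability at least $1-a$,
\[
W_{n+1}(\hat\mu_\ell^\gamma,\mu_M^\gamma)^{n+1}\le C_nR\sqrt{\frac{v}{a\ell}}\qquad\text{for all paths $\gamma$ simultaneously.}
\]
\end{corollary}

By \eqref{eq:mean}, any $L^2$ confidence ball centered at the sample mean rank function gives confidence sets for all the $\mu_M^\gamma$, with at least the same joint coverage. The path may therefore be chosen after looking at the data. The rate $\ell^{-1/2}$ cannot be improved, even on one line: take $M$ equal to $0$ or to $\mathbb I[0,R\one)$ with equal probability.

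\section{Rank Functions and Signed Barcodes}
\label{sec:signed}

\citet{boo} showed that every module has a unique \emph{minimal signed barcode}. This is a pair $(\mathcal B_+^M,\mathcal B_-^M)$ of disjoint finite multisets of rectangle modules, possibly with infinite upper coordinates, such that
\[
\beta^M=\sum_{I\in\mathcal B_+^M}\beta^I-\sum_{I\in\mathcal B_-^M}\beta^I.
\]
The \emph{signed bottleneck dissimilarity} $\widehat d_B(M,N)$ is the infimum of the $\delta$ for which there is a partial matching between $\mathcal B_+^M\cup\mathcal B_-^N$ and $\mathcal B_+^N\cup\mathcal B_-^M$ with the following property: matched rectangles are $\delta$-interleaved, and unmatched rectangles are $\delta$-interleaved with zero.

\citet{boos} proved that for $n\ge2$ there is no modulus of continuity bounding $\widehat d_B$ in terms of $d_I$, and turned to a nonminimal decomposition for this reason. A local converse estimate shows that the instability can only come from large pointwise dimension.

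\begin{theorem}[Stability of Minimal Signed Barcodes]\label{thm:signed}
There is $c_n>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $M,N\in\MR$ and $\omega(E(M,N)\cap Q)\le c_n\delta^{2n}$ for every axis-parallel cube $Q\subset\R^{2n}$ of side $\delta$, then $\widehat d_B(M,N)\le3\delta$. In particular, $\widehat d_B(M,N)\le C_n\|\beta^M-\beta^N\|_p^{p/(2n)}$.
\item[(ii)] If $M,N$ are any finitely presented modules of pointwise dimension at most $k$, then
\[
\widehat d_B(M,N)\le C_n\,k\,d_I(M,N).
\]
For $n\ge2$, the linear dependence on $k$ is optimal.
\end{enumerate}
\end{theorem}

A factor linear in the pointwise dimension also appears in the stability theory of \citet{bjerkevik} for direct sum decompositions.

\section{Discussion}
\label{sec:discussion}

We have shown that the equivalence between rank functions and barcodes is quantitative in any number of parameters. An analysis carried out in $L^2$ controls the barcodes along all paths in $W_{n+1}$, for individual modules and for population means. It cannot control Wasserstein distances of lower order without further assumptions.

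The results have limits. We have not optimized the constants $C_n$, and this would be needed before using the confidence sets numerically. The norms are exact integrals, so a computation on a fixed grid adds a discretization error. Theorem~\ref{thm:rigid} says nothing about summaries that use more than ranks. Finally, we do not know whether Theorem~\ref{thm:rigid} has an analogue for the $q$-presentation distances of \citet{bl}. By Theorem~\ref{thm:sharp}, such an analogue would require $q\ge r$.

\appendix

\section{Proofs}
\label{app:proofs}

Throughout, $f:=\beta^M-\beta^N$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a path $\gamma$ and a smooth probability density $\rho$ on $\R^n$ supported in $[-1,1]^n$. For a bounded measurable function $F$ on $\R^{2n}$ and $\sigma,\tau>0$, let
\begin{align}
B^F(s,\sigma,t,\tau)&:=\iint F\big(\gamma(s)+\sigma\xi,\ \gamma(t)+\tau\zeta\big)\,\rho(\xi)\rho(\zeta)\,d\xi\,d\zeta\label{eq:B1}\\
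&\phantom{:}=\frac1{\sigma^n\tau^n}\iint F(x,y)\,\rho\Big(\frac{x-\gamma(s)}{\sigma}\Big)\rho\Big(\frac{y-\gamma(t)}{\tau}\Big)\,dx\,dy.\label{eq:B2}
\end{align}
This function is smooth by \eqref{eq:B2}. Subscripts $s,\sigma,t,\tau$ denote partial derivatives. For $z=(s,t)$ and $H>0$, define
\[
m^F(z,H):=-B^F_{st},\qquad J^F(z,H):=\big(B^F_{\sigma t},\,B^F_{s\tau}\big),\qquad\text{evaluated at }\sigma=\tau=H.
\]
Both are linear in $F$, and differentiation gives the continuity equation
\begin{equation}\label{eq:cont}
\partial_Hm^F+\dv_zJ^F=0.
\end{equation}
When $F=\beta^M$ we use the superscript $M$. Part (a) of the next lemma is an infinitesimal version of the stability of barcodes under a change of line \citep{landi}.

\begin{lemma}\label{lem:flow}
Let $M\in\MR$.
\begin{enumerate}
\item[(a)] If $t-s>2H$, then $|J^M(z,H)|\le m^M(z,H)$.
\item[(b)] If $w$ is continuous with compact support in $\{s<t\}$, then
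\[
\lim_{\eps\to0}\int w(z)\,m^M(z,\eps)\,dz=\sum_{a\in\Dgm(M\circ\gamma)}w(a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c,c'\in[-1,1]$ and let $e>0$ be small. For $\xi,\zeta\in[-1,1]^n$, put
\[
x=\gamma(s)+H\xi,\quad x'=\gamma(s+e)+(H+ce)\xi,\quad y=\gamma(t)+H\zeta,\quad y'=\gamma(t+e)+(H+c'e)\zeta.
\]
Since $\gamma_i'\ge1$, we have $x\preceq x'$ and $y\preceq y'$. We also have $x'\preceq y$ once $2e\le t-s-2H$. Integrate \eqref{eq:frob} against $\rho(\xi)\rho(\zeta)$, divide by $e^2$, and let $e\to0$. This gives
\[
-(\partial_s+c\,\partial_\sigma)(\partial_t+c'\partial_\tau)B^M\ge0\quad\text{at }(s,H,t,H).
\]
The choices $(c,c')=(\pm1,0)$ and $(0,\pm1)$ prove (a).

(b) If $t-s>2\eps$, monotonicity of ranks gives
\[
\beta^M(\gamma(s-\eps),\gamma(t+\eps))\le B^M(s,\eps,t,\eps)\le\beta^M(\gamma(s+\eps),\gamma(t-\eps)).
\]
Hence $B^M(s,\eps,t,\eps)$ converges to the function \eqref{eq:count}, boundedly and almost everywhere on $\{s<t\}$. Applying $-\partial_s\partial_t$, we see that $m^M(\cdot,\eps)$ converges to the counting measure of the diagram as a distribution on $\{s<t\}$. By (a), $m^M(\cdot,\eps)\ge0$ on each compact subset for small $\eps$. The convergence therefore extends to continuous test functions with compact support.
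\end{proof}

\textbf{Choice of Scale.} Let $X=\Dgm(M\circ\gamma)$ and $Y=\Dgm(N\circ\gamma)$, and choose $s_0$ such that both lie in $[s_0,s_0+R]^2$. Let $0<\eta<R$ be smaller than the length of every bar, and put
\[
G:=\{(s,t)\in(s_0-R,\,s_0+2R)^2: t-s>\eta\},\qquad Z:=\R^2\setminus G.
\]
Let $d_Z$ be the $\ell^\infty$ distance to $Z$. Let $T_\eta$ be the least cost of a partial matching between $X$ and $Y$, where a pair $a,b$ costs $|a-b|^r$ and an unmatched point $z$ costs $d_Z(z)^r$. For a point $(s,t)$ of either diagram, $d_Z(s,t)=(t-s-\eta)/2$. There are finitely many matchings, so
\begin{equation}\label{eq:Teta}
\lim_{\eta\to0}T_\eta=W_r(X,Y)^r.
\end{equation}
The next lemma regularizes the dual potentials by sup- and inf-convolution, in the manner of \citet{ll}. Put $A:=r2^r$. Since $2\le r\le2n$, we have $A\le C_n$.

\begin{lemma}\label{lem:dual}
There are Lipschitz functions $\Phi\le\Psi$ on $\R^2$, vanishing on $Z$, such that
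\begin{equation}\label{eq:dual}
T_\eta\le\sum_{a\in X}\Phi(a)-\sum_{b\in Y}\Psi(b)
\end{equation}
and the following holds with $g:=\Psi-\Phi$ and $h:=g^{1/r}/(4A)$. The function $h$ is $\frac14$-Lipschitz for the $\ell^\infty$ norm, and every convex combination $w$ of $\Phi$ and $\Psi$ satisfies
\begin{equation}\label{eq:grad}
h\,|\nabla w|_1\le g/4,\qquad|\nabla w|_1\le C_nh^{r-1}\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
Treat repeated points as distinct. By linear programming duality for bipartite matching, there are numbers $(\varphi_a)_{a\in X}$ and $(\psi_b)_{b\in Y}$ with $\sum\varphi_a-\sum\psi_b=T_\eta$ and
\[
\varphi_a-\psi_b\le|a-b|^r,\qquad\varphi_a\le d_Z(a)^r,\qquad-\psi_b\le d_Z(b)^r.
\]
Set $\varphi_c=\psi_c=0$ for $c\in Z$. Then $\varphi_a-\psi_b\le|a-b|^r$ for all $a\in X\cup Z$ and $b\in Y\cup Z$. Define
\[
\Phi(z):=\max_{a\in X\cup Z}\big(\varphi_a-2^r|z-a|^r\big),\qquad\Psi(z):=\min_{b\in Y\cup Z}\big(\psi_b+2^r|z-b|^r\big).
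\]
The extrema are attained because $Z$ is closed, and both functions are locally Lipschitz. Since $\Phi(a)\ge\varphi_a$ and $\Psi(b)\le\psi_b$, we have \eqref{eq:dual}.

Suppose $a$ and $b$ attain the extrema at $z$. Since $|a-b|^r\le2^{r-1}(|z-a|^r+|z-b|^r)$,
\begin{equation}\label{eq:gap}
g(z)\ge2^r\big(|z-a|^r+|z-b|^r\big)-|a-b|^r\ge|z-a|^r+|z-b|^r.
\end{equation}
In particular, $-2^rd_Z^r\le\Phi\le\Psi\le2^rd_Z^r$. So both functions vanish on $Z$, and they are Lipschitz because $G$ is bounded.

For all $z'$ we have $\Phi(z')\ge\varphi_a-2^r(|z-a|+|z'-z|)^r$, with equality at $z'=z$. At a point of differentiability, this and \eqref{eq:gap} give
\[
|\nabla\Phi(z)|_1\le A|z-a|^{r-1}\le A\,g(z)^{1-1/r}.
\]
The same bound holds for $\Psi$, and \eqref{eq:grad} follows. Finally, $|\nabla(g+\delta)^{1/r}|_1\le2A/r\le A$ almost everywhere for each $\delta>0$. Letting $\delta\to0$ shows that $g^{1/r}$ is $A$-Lipschitz.
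\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0<\eps<\eta/2$, and put $H_\theta:=\eps+\theta h$ for $0\le\theta\le1$. On $G$ we have $h\le d_Z/4\le(t-s-\eta)/8$, so
\begin{equation}\label{eq:height}
2H_\theta(z)<t-s\le3R\qquad(z\in G).
\end{equation}
For a Lipschitz function $w$ vanishing on $Z$, define
\[
\Lambda_\theta^F(w):=\int w(z)\,\Big[m^F(z,H_\theta(z))-\theta\,J^F(z,H_\theta(z))\cdot\nabla h(z)\Big]\,dz.
\]
Let $u:=(\Phi+\Psi)/2$.

\emph{Step 1: the gap absorbs the smoothing error.} By \eqref{eq:cont}, for almost every $z$ the $\theta$-derivative of the bracket is
\[
-h\dv_zJ^F-J^F\cdot\nabla h-\theta h\,\partial_HJ^F\cdot\nabla h=-\dv\big[h(z)\,J^F(z,H_\theta(z))\big].
\]
The vector field on the right is Lipschitz with compact support, so we may integrate by parts. For $w_\theta:=\Phi+\theta g/2$, we obtain
\begin{align*}
\frac{d}{d\theta}\Lambda^M_\theta(w_\theta)&=\int_G\Big[\frac g2\big(m^M-\theta J^M\cdot\nabla h\big)+h\,J^M\cdot\nabla w_\theta\Big]dz\\
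&\ge\int_G m^M\Big[\frac g2\cdot\frac34-\frac g4\Big]dz\ \ge\ 0.
\end{align*}
Here we used $|\nabla h|_1\le\frac14$, the first bound in \eqref{eq:grad}, and Lemma~\ref{lem:flow}(a), which applies by \eqref{eq:height}. The same computation shows that $\Lambda_\theta^N(\Psi-\theta g/2)$ is nonincreasing in $\theta$. Both test functions equal $u$ at $\theta=1$. Hence
\begin{equation}\label{eq:step1}
\Lambda_0^M(\Phi)-\Lambda_0^N(\Psi)\le\Lambda_1^M(u)-\Lambda_1^N(u)=\Lambda_1^f(u).
\end{equation}

\emph{Step 2: a bound by local averages of $|f|$.} Write $H:=H_1=\eps+h$ and $B:=B^f$. Consider the locally Lipschitz functions
\[
P(z):=B_t(s,H(z),t,H(z)),\qquad S(z):=B_\tau(s,H(z),t,H(z)).
\]
By the chain rule, almost everywhere,
\[
\partial_sP=B_{st}+(B_{\sigma t}+B_{t\tau})h_s,\quad
\partial_sS=B_{s\tau}+(B_{\sigma\tau}+B_{\tau\tau})h_s,\quad
\partial_tS=B_{t\tau}+(B_{\sigma\tau}+B_{\tau\tau})h_t.
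\]
Therefore
\[
\partial_sP+h_t\,\partial_sS-h_s\,\partial_tS=B_{st}+B_{\sigma t}h_s+B_{s\tau}h_t=-\big(m^f-J^f\cdot\nabla h\big).
\]
The bounded vector field $(h_t,-h_s)$ has zero distributional divergence. Its integral against $\nabla(uS)$ thus vanishes, since $uS$ is Lipschitz with compact support. Integrating by parts gives
\begin{equation}\label{eq:parts}
\Lambda_1^f(u)=\int_G\big[u_sP+(u_sh_t-u_th_s)S\big]\,dz.
\end{equation}
Let $Q(z)\subset\R^{2n}$ be the closed cube with center $(\gamma(s),\gamma(t))$ and side $2H(z)$. Differentiating \eqref{eq:B2} once and using $|\gamma'|_1\ge1$, we find
\[
|P(z)|+|S(z)|\le C_n\,|\gamma'(t)|_1\,H^{-2n-1}\int_{Q(z)}|f|.
\]
Put $d\nu:=|\gamma'(t)|_1\,ds\,dt$. By \eqref{eq:grad}, $|\nabla u|_1\le C_nH^{r-1}$. Hence \eqref{eq:parts} gives
\begin{equation}\label{eq:step2}
|\Lambda_1^f(u)|\le C_n\int_GH^{r-2}\Big(H^{-2n}\int_{Q(z)}|f|\Big)d\nu\le C_n\int_G\Big(H^{-2}\int_{Q(z)}|f|^p\Big)^{1/p}d\nu.
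\end{equation}
The second inequality is H\"older's inequality on $Q(z)$ together with the identity $p(r-2)=2n-2$.

\emph{Step 3: the overlap of the cubes.} Fix $(x,y)\in\R^{2n}$ and let $V:=\{z\in G:(x,y)\in Q(z)\}$. We claim that
\begin{equation}\label{eq:overlap}
\int_VH^{-2}\,d\nu\le64n.
\end{equation}
If $z,z'\in V$, then $|z-z'|\le H(z)+H(z')$, because $\gamma_i'\ge1$. Since $H$ is $\frac14$-Lipschitz, this implies $H(z')\le\frac53H(z)$. If $V$ is nonempty, let $H_*$ be the value of $H$ at one of its points. Then $H_*/2\le H\le2H_*$ on $V$, and every $(s,t)\in V$ satisfies
\[
|\gamma(s)-x|\le2H_*,\qquad|\gamma(t)-y|\le2H_*.
\]
The first condition confines $s$ to an interval of length at most $4H_*$. As each $\gamma_i$ is increasing, the second confines $t$ to an interval on which $\int|\gamma'|_1\,dt\le4nH_*$. So $\nu(V)\le16nH_*^2$, which proves \eqref{eq:overlap}. By Fubini's theorem,
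\[
\int_GH^{-2}\int_{Q(z)}|f|^p\,d\nu\le64n\,\|f\|_p^p.
\]
The integrand in \eqref{eq:step2} vanishes unless $Q(z)$ meets $[0,R]^{2n}$. By \eqref{eq:height}, this requires $\gamma(t)\in[-3R/2,5R/2]^n$. The set of such $z\in G$ has $\nu$-measure at most $3R\cdot4nR$. H\"older's inequality with respect to $\nu$ now gives
\begin{equation}\label{eq:step3}
|\Lambda_1^f(u)|\le C_nR^{2-2/p}\|f\|_p,
\end{equation}
with a constant independent of $\eps$, $\eta$ and $\gamma$.

\emph{Step 4: conclusion.} The functions $\Phi,\Psi$ do not depend on $\eps$, and they are supported in the compact set $\overline G\subset\{s<t\}$. By Lemma~\ref{lem:flow}(b), as $\eps\to0$ the left side of \eqref{eq:step1} tends to the right side of \eqref{eq:dual}. Thus $T_\eta\le C_nR^{2-2/p}\|f\|_p$ by \eqref{eq:step3}. Let $\eta\to0$ using \eqref{eq:Teta}, and take the supremum over $\gamma$.
\end{proof}

\subsection{Proofs of the Remaining Results}

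\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Since $f$ is integer valued, $\|f\|_{p'}^{p'}\le\|f\|_p^p$ for $1\le p'\le p$. If $r\le q<2n$, apply Theorem~\ref{thm:main} with $p'=(2n-2)/(q-2)\in[1,p]$. If $q\ge2n$, apply it with $p'=1$ and use $\W_q\le\W_{2n}$.

For (ii) and (iii) we may assume $R=1$. Let $Q=c+[0,\eps)^{2n}$ be a cube whose vertices $(a,b)$ all satisfy $0\preceq a\prec b\preceq\one$. Call a vertex even or odd according to the number of coordinates in which it differs from $c$. Let $M_Q$ and $N_Q$ be the sums of the modules $\mathbb I[a,b)$ over the even and the odd vertices, respectively. For $x\preceq y$, the rank function of $\mathbb I[a,b)$ is the product $\prod_i1[a_i\le x_i]\,1[y_i<b_i]$. The alternating sum over the vertices therefore factors, and
\begin{equation}\label{eq:cube}
\beta^{M_Q}-\beta^{N_Q}=(-1)^n\,1_Q.
\end{equation}

Let $\eps=1/(8L)$ with $L$ a positive integer. Consider the $L^2$ disjoint cubes
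\[
[s,s+\eps)^n\times[t,t+\eps)^n,\qquad s,\ t-\tfrac34\in\{0,2\eps,\dots,2(L-1)\eps\}.
\]
Choose $j$ of them. Let $M$ and $N$ be the sums of $k$ copies of each corresponding $M_Q$ and $N_Q$, respectively.

Along $\gamma(s)=s\one$, both diagrams lie in $\eps\Z^2$, at distance at least $\frac14$ from the diagonal. By \eqref{eq:count} and \eqref{eq:cube}, their multiplicities differ by $k$ at each corner of the $j$ squares $[s,s+\eps]\times[t,t+\eps]$. The excess belongs to $M$ at two corners of each square. Every partial matching thus has at least $jk$ lengths that are at least $\eps$. Hence
\[
W_q\ge(jk)^{1/q}\eps,\qquad\|f\|_p=k\,(j\eps^{2n})^{1/p}.
\]
We now let $\eps\to0$.

(ii) For $q\ge2n$, take $j=k=1$. Then $W_q\ge\eps=\|f\|_p^{\alpha}$. For $r\le q<2n$, which forces $n\ge2$, take $j=L^2$ and $k=1$. Then $\|f\|_p$ has order $\eps^{(2n-2)/p}$, and $W_q$ is at least of order $\eps^{(q-2)/q}$, which is the order of $\|f\|_p^\alpha$.

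(iii) For $n\ge2$, take $j=L^2$ and $k=\lceil\eps^{-\kappa}\rceil$, where $\max(q-2,0)<\kappa<(2n-2)/p$. For $n=1$, take $k=1$ and $j=\lceil\eps^{-\kappa}\rceil$, where $q<\kappa<2$. In both cases $\|f\|_p\to0$ and $jk\eps^q\to\infty$.
\end{proof}

The next proof combines the familiar device of a randomly shifted grid with a two-grid variant of the smoothing of modules in \citet{cdgo}.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The offsets $c\in[0,\eps)^{2n}$ for which $c+\eps\Z^{2n}$ meets $E(M,N)$ form a set of measure at most $\omega(E(M,N))<\eps^{2n}$. So there are $a,b\in\R^n$ such that
\[
\beta^M=\beta^N\quad\text{on }(a+\eps\Z^n)\times(b+\eps\Z^n).
\]
Let $x^-$ be the largest point of $a+\eps\Z^n$ with $x^-\preceq x$, and let $x^+$ be the smallest point of $b+\eps\Z^n$ with $x\prec x^+$. Define
\[
M'(x):=\operatorname{Im}M(x^-\preceq x^+)\subset M(x^+),
\]
with structure maps induced by $M(x^+\preceq y^+)$, and define $N'$ in the same way. These modules vanish outside $[0,R)^n$ and are constant on the half-open cells of a finite grid, so they belong to $\MR$.

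The image of $M'(x)$ in $M'(y)$ is the image of $M(x^-)$ in $M(y^+)$. Therefore
\[
\beta^{M'}(x,y)=\beta^M(x^-,y^+)=\beta^N(x^-,y^+)=\beta^{N'}(x,y)\qquad(x\preceq y).
\]
Since $x\preceq(x+\eps\one)^-$ and $x^+\preceq x+\eps\one$, the structure maps of $M$ induce maps $M(x)\to M'(x+\eps\one)$ and $M'(x)\to M(x+\eps\one)$. These form an $\eps$-interleaving, and the same holds for $N$. The last assertion follows from
\[
d(M,N)\le d(M,M')+d(M',N')+d(N',N)\le2\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
Suppose $M$ and $N$ are $\eps$-interleaved. At a point $x\preceq y$ where $f\ge0$, inequality \eqref{eq:erosion} gives
\[
f^p\le(\beta^M)^p-(\beta^N)^p\le\beta^M(x,y)^p-\beta^M(x-\eps\one,y+\eps\one)^p.
\]
The right side is nonnegative on all of $\{x\preceq y\}$. By a translation, its integral over this set equals the integral of $(\beta^M)^p$ over $\{0\le\min_i(y_i-x_i)<2\eps\}$. Since $\beta^M(x,y)\le\dim M(x)$, this is at most $2n\eps R^{n-1}\|\dim M\|_p^p$. Add the corresponding bound for $\{f\le0\}$ and let $\eps$ decrease to $d_I(M,N)$.
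\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Fix $\gamma$, and take independent copies $M_1,\dots,M_j$ of $M$ and $N_1,\dots,N_j$ of $N$. Apply Theorem~\ref{thm:main} with $p=2$ to $\bigoplus M_i$ and $\bigoplus N_i$. Order the points of the two diagrams lexicographically and take the first optimal matching, so that the choice is measurable. This matching defines a plan. Dividing it by $j$ and taking expectations gives a plan between $\mu_M^\gamma$ and $\mu_N^\gamma$ of cost at most
\[
C_nR\ \E\Big\|\frac1j\sum_{i=1}^j\big(\beta^{M_i}-\beta^{N_i}\big)\Big\|_2\le C_nR\,\|\E\beta^M-\E\beta^N\|_2+O(j^{-1/2}).
\]
Letting $j\to\infty$ proves \eqref{eq:mean}. For the second assertion, fix the sample and apply \eqref{eq:mean} with $N$ drawn from the empirical distribution. The squared $L^2$ error of the sample mean has expectation $v/\ell$, so Markov's inequality completes the proof.
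\end{proof}

For Theorem~\ref{thm:signed} we use the Lov\'asz local lemma \citep{as}. Suppose each of finitely many events has probability at most $P$ and is mutually independent of all the others except at most $D$. If $\mathrm eP(D+1)\le1$, then with positive probability none of the events occurs.

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
(i) By scaling, we may assume $\delta=1$. Identify $\mathbb I[a,b)$ with the point $(a,b)\in\R^{2n}$. Let $\chi$ be the counting measure of $\mathcal B_+^M\cup\mathcal B_-^N$ minus that of $\mathcal B_+^N\cup\mathcal B_-^M$. For $x\preceq y$,
\[
f(x,y)=\chi\{(a,b):a\preceq x,\ y\prec b\}.
\]
By inclusion--exclusion, $\chi$ gives mass zero to any box $\prod_i(c_i,c_i']$ whose corners all lie in $\{x\preceq y\}\setminus E(M,N)$.

Let $\mathcal J$ be the finite set of $j\in\Z^{2n}$ such that the cell $j+(0,1]^{2n}$ contains a point of one of the barcodes and $j+[-1,2]^{2n}\subset\{x\preceq y\}$. For $j\in\mathcal J$, let
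\[
\Pi_j:=\prod_{i=1}^{2n}\big(j_i-U_{j,i},\ j_i+1+U'_{j,i}\big],
\]
where all the $U_{j,i},U'_{j,i}$ are independent and uniform on $[0,1]$. The box $\Pi_j$ contains the cell of $j$, and it meets $\Pi_l$ only if $|l-j|\le2$.

A \emph{test point} of $j$ is obtained by choosing, for each coordinate $i$, one of the two $i$th endpoints of some $\Pi_l$ with $|l-j|\le2$. There are at most $K:=(2\cdot5^{2n})^{2n}$ such choices, and each gives a point uniformly distributed on a unit cube. So the event that some test point of $j$ lies in $E(M,N)$ has probability at most $Kc_n$. This event is mutually independent of the corresponding events for all $l$ with $|l-j|>4$. With $c_n:=(\mathrm eK9^{2n})^{-1}$, the local lemma gives an outcome in which no test point lies in $E(M,N)$.

Order $\mathcal J$ and put $\Pi_j':=\Pi_j\setminus\bigcup_{l<j}\Pi_l$. Each $\Pi'_j$ is a finite disjoint union of half-open boxes whose corners are test points in $j+[-1,2]^{2n}$. Hence $\chi(\Pi_j')=0$, and we can match the two multisets bijectively inside each $\Pi_j'$. Matched points are at distance at most $3$, so their rectangles are $3$-interleaved.

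An unmatched point $(a,b)$ lies in the cell of some $j\notin\mathcal J$. Then $j_{n+i}-j_i\le2$ for some $i\le n$, so $b_i-a_i<3$ and the rectangle is $3$-interleaved with zero. This proves (i).

(ii) Suppose first that $M,N\in\MR$ satisfy \eqref{eq:erosion} in both directions for some $\eps>0$. Let $e:=(-\one,\one)\in\R^{2n}$. At a point $z=(x,y)$ with $\beta^M(z)>\beta^N(z)$, there is $i\in\{1,\dots,k\}$ such that
\[
\beta^M(z)\ge i>\beta^M(z+\eps e).
\]
On a line $t\mapsto z_0+te$, the points with $x\preceq y$ form a ray along which $\beta^M$ is nonincreasing. For each $i$, the displayed condition therefore confines $t$ to an interval of length at most $\eps$. By symmetry, $E(M,N)$ meets each such line in a set of parameters of measure at most $2k\eps$.

Lines in direction $e$ enter a cube $Q$ of side $\delta$ through $2n$ of its facets, and all coordinates of $e$ are $\pm1$. So $\omega(E(M,N)\cap Q)\le4nk\eps\,\delta^{2n-1}$, and part (i) applies with $\delta=4nk\eps/c_n$.

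Now let $M,N$ be arbitrary $\eps$-interleaved modules of pointwise dimension at most $k$, and keep this value of $\delta$. Choose $T$ exceeding by more than $3\delta$ the absolute value of every finite coordinate in their signed barcodes. Set both modules to zero outside $[-T,T)^n$. This preserves \eqref{eq:erosion}, and it changes the minimal signed barcodes only by replacing $\infty$ with $T$. Up to a translation, the previous case applies. In the resulting matching, paired points are within $3\delta$, so they equal $T$ in the same coordinates. Each unmatched rectangle has a side shorter than $3\delta$, and this side does not end at $T$. The same matching therefore gives $\widehat d_B(M,N)\le3\delta$.

For optimality, we use cancellation along a chain, in the spirit of the instability result of \citet{boos}. Let $n\ge2$, let $F_v$ be the free module generated at $v$, and put
\[
v_i=(i,i,0,\dots,0),\qquad v_i'=(i,-j-1,0,\dots,0),\qquad v_i''=(-j-1,i,0,\dots,0).
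\]
For $1\le i\le j$, let $Y_i$ equal the field on $\{x\succeq v_i'\}\cup\{x\succeq v_i''\}$, with identity maps, and vanish elsewhere. Its rank function is $\beta^{F_{v_i'}}+\beta^{F_{v_i''}}-\beta^{F_{v_i}}$. The modules
\[
M=\bigoplus_{i=1}^jY_i\oplus\bigoplus_{i=0}^jF_{v_i},\qquad N=\bigoplus_{i=1}^jY_i\oplus\bigoplus_{i=1}^{j+1}F_{v_i}
\]
are $1$-interleaved and have pointwise dimension at most $2j+1$. Their minimal signed barcodes have no negative part. They consist of all the $F_{v_i'}$ and $F_{v_i''}$, together with $F_{v_0}$ for $M$ and $F_{v_{j+1}}$ for $N$. The module $F_{v_0}$ must be matched, and every candidate is at distance at least $j+1$ from it. So $\widehat d_B(M,N)\ge j+1$.
\end{proof}

\section{Comparison with Persistence Landscapes}
\label{app:landscapes}

The persistence landscapes of $M$ are the functions
\[
\lambda_k^M(x)=\sup\{t\ge0:\beta^M(x-t\one,x+t\one)\ge k\},\qquad k\ge1,
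\]
where the supremum of the empty set is $0$. For $n=1$, the substitution $(x,t)\mapsto(x-t,x+t)$ gives $\sum_k\|\lambda_k^M-\lambda_k^N\|_1=\frac12\|\beta^M-\beta^N\|_1$. Theorem~\ref{thm:main} therefore yields
\[
W_2(\Dgm M,\Dgm N)^2\le C\sum_k\|\lambda_k^M-\lambda_k^N\|_1
\]
with an absolute constant. By contrast, the uniform distance between landscapes can be an arbitrarily small fraction of the bottleneck distance \citep{bubenik20}.

For $n\ge2$, landscapes use the rank function only on the subspace $\{y-x\in\R\one\}$. If the cube in \eqref{eq:cube} avoids this subspace, then $M_Q$ and $N_Q$ have the same landscapes but different diagrams along some line. With several parameters, then, the $L^p$ distance between rank functions controls the landscapes by Theorem~\ref{thm:rigid}, while no distance between landscapes controls the rank functions.

\end{document}
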